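# Paired by the Experts: A Correction and a Short Proof of Feature Learning in Soft-Routed Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) models train a router and a set of experts together, and few guarantees cover this joint training. Liao and Kyrillidis state that gradient flow on a moderately over-parameterized student recovers an orthogonal teacher, one router-expert pair at a time, within time $O(\sqrt d)$. We show that **this theorem is false as stated**. Independently initialized students cancel one another in pairs. As $d\to\infty$, the expected number of the $m^\star$ teacher pairs recovered on that time scale is $O((m^\star)^{1/3})$, whatever the width. We then give a short proof of the claimed conclusions, with the same width and equal or better bounds, after one change: the experts are orthogonalized at initialization. Both results follow from one deterministic theorem, proved by a single continuity argument.

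## 1 INTRODUCTION

A soft-routed MoE multiplies the output of each expert by a learned gate and adds the results. Gates and experts influence each other's gradients, so their joint training is hard to follow even on Gaussian data.

Liao and Kyrillidis (2025), abbreviated LK below, study this problem for sigmoid gates and cubic Hermite experts. Their Theorem 1 asserts that each teacher pair is recovered by one student pair, while the unused students stay nearly orthogonal to everything else. Their argument is an induction over the recovered pairs. It tracks seven families of inner products through Hermite series and uses a numerically checked stability test.

That argument omits a force of leading order. The expert activation is odd, so two students can lower the loss by cancelling each other. This happens at twice the rate at which a student approaches a teacher. The original statement therefore cannot be proved, and we prove a corrected one.

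**Contributions.** Theorem 1 establishes the conclusions of LK when the initial experts are orthogonalized. It does not need their assumption on the sigmoid. Theorem 3 disproves their statement for their own initialization. Both rest on Theorem 2, which reads off the trajectory from a matching determined at time zero. Its proof consists of four lemmas and uses no induction over pairs and no numerical verification.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $y^+=\max(y,0)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c,C$ and the symbol $O(\cdot)$ involve only positive absolute constants. We set $1/0=\infty$.

## 2 RELATED WORKS

**Theory of Mixture-of-Experts.** Chen et al. (2022) analyze top-1 routing on patch data, and Kawata et al. (2025) analyze a training procedure with several stages. The closest work is LK, from which we take the model, the target statement, and the observation that the experts lead the routers. All references to its statements and proofs are to the arXiv version. We know of no other proof or correction of its main theorem.

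**Feature Learning of Neural Networks.** Greedy selection by initial alignment, followed by a sharp transition, appears in Ben Arous et al. (2024) and Ren et al. (2025). The latter also use the fact that a fitted teacher stops attracting students. Yarotsky et al. (2026) describe tensor gradient flow as a greedy bipartite matching of blow-up times, which they call clocks. We use all of these ideas.

These works avoid pairings between students by an orthogonality constraint or a small initialization. The matching in our setting is not bipartite. Cancellation itself is known: Martinelli et al. (2023) describe cancelling groups of neurons, and Zhou et al. (2026) report transient anti-alignment of students in tanh-like networks.

## 3 PRELIMINARY AND SET-UP

**Student model.** Let $\pi(z)=1/(1+e^{-z})$ and $\sigma(z)=z^3-3z$. For unit vectors $v,w\in\mathbb R^d$, put
$$h(v,w)(x)=\pi(v^\top x)\,\sigma(w^\top x).$$
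The student has parameters $(\mathbf v_i,\mathbf w_i)_{i\le m}$, with directions $v_i=\mathbf v_i/|\mathbf v_i|$ and $w_i=\mathbf w_i/|\mathbf w_i|$. It computes $f=\sum_i h(v_i,w_i)$.

**Data and Teacher Model.** Inputs are drawn from $\mathcal N(0,I_d)$. The teacher is $f^\star=\sum_{j\le m^\star}h(v_j^\star,w_j^\star)$, and its $2m^\star$ vectors are orthonormal. The parameters follow the gradient flow of $\mathcal L=\frac12\|f-f^\star\|^2$. Scale invariance keeps their norms constant, so
$$\dot v_i=-\nu_i\nabla_{v_i}\mathcal L,\qquad \dot w_i=-\mu_i\nabla_{w_i}\mathcal L. \tag{1}$$
Here the gradients are taken on the unit sphere, and the *speeds* are $\nu_i=|\mathbf v_i(0)|^{-2}$ and $\mu_i=|\mathbf w_i(0)|^{-2}$.

**Initialization.** Draw independent $\hat{\mathbf v}_i,\hat{\mathbf w}_i\sim\mathcal N(0,I_d/d)$.

- The *independent initialization* of LK takes $\mathbf w_i(0)=\hat{\mathbf w}_i$.
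- The *orthogonal initialization* takes $\mathbf w_i(0)$ to be the component of $\hat{\mathbf w}_i$ orthogonal to $\hat{\mathbf w}_1,\dots,\hat{\mathbf w}_{i-1}$.

In both cases $\mathbf v_i(0)$ is the component of $\hat{\mathbf v}_i$ orthogonal to $\mathbf w_i(0)$. The extra orthogonalization is done once and uses no information about the teacher.

## 4 MAIN RESULT: SEQUENTIAL FEATURE LEARNING

**Theorem 1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $\delta\in(0,1/7)$, $m\ge C_0m^\star\log(m^\star/\delta)$ and $d\ge(m/\delta)^{C_0}$. Put $\Delta=c_0\delta\sqrt d/m^2$ and use the orthogonal initialization. With probability at least $1-\delta$, after relabeling the teachers, there are an injection $\mathcal I:[m^\star]\to[m]$ and times*
$$0<T_1<\dots<T_{m^\star}=T^\star\le\sqrt d/4,\qquad T_{\ell+1}-T_\ell\ge\Delta,$$
*such that the following hold.*

- *(Recovered pairs) For $T_\ell\le t\le\sqrt d$, both $v_{\mathcal I(\ell)}^\top v_\ell^\star$ and $w_{\mathcal I(\ell)}^\top w_\ell^\star$ are at least $1-d^{-9/5}$.*
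- *(Unrecovered pairs) For $t\le T_\ell-\Delta/2$, both are at most $6/\Delta$ in absolute value.*
- *(Unused pairs) Let $i\notin\mathcal I([m^\star])$ and $T^\star\le t\le\sqrt d$. Then each of $v_i,w_i$ has inner product at most $6/\Delta$ in absolute value with every other student or teacher vector.*

LK assert their theorem for the independent initialization, under the same conditions on $m$ and $d$. The success probability, given in their Appendix A.1, is $1-7\delta$. The conclusions compare as follows.

**Sequential recovery.** The bound $6/\Delta=O(m^2/(\delta\sqrt d))$ is theirs. On $[T_\ell,T_{\ell+1}-\Delta/2]$ the first $\ell$ pairs are recovered and the rest obey this bound. LK state this on all of $[T_\ell,T_{\ell+1})$. Since alignments are continuous, that wording allows at most one of the intervals to be nonempty. It follows from Theorem 1 by resetting every $T_\ell$ to $T^\star$. The version above allows time for each transition, and it makes explicit the relabeling in their greedy selection.

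**Near-perfect recovery.** LK claim error $O(m^7/(\delta^3d^{3/2}))$ for a period of order $\delta\sqrt d/m^2$ after $T^\star$. Theorem 1 gives error $d^{-9/5}$ for a period of at least $\frac34\sqrt d$.

### 4.1 Paired by the Experts: A Proof Sketch of Theorem 1

**Teachers as frozen students.** Since $\sigma$ is odd, $-h(v,w)=h(v,-w)$. We treat teacher $j$ as a *unit* with vectors $(v_j^\star,-w_j^\star)$ and speeds zero. Together with the students there are $n=m+m^\star$ units. All of them obey (1), and
$$\mathcal L=\tfrac12\Big\|\sum_a h_a\Big\|^2,\qquad h_a=h(v_a,w_a).$$
For distinct units define
$$\alpha_{ab}=v_a^\top v_b,\qquad \gamma_{ab}=-w_a^\top w_b.$$
Two units cancel when $\alpha_{ab}=\gamma_{ab}=1$. Recovering a teacher is the special case in which one of them is frozen.

**Clocks.** Near initialization, $\dot\gamma_{ab}\approx k_{ab}\gamma_{ab}^2$ with $k_{ab}=\frac92(\mu_a+\mu_b)$. The blow-up time of this equation is the *clock*
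$$\tau_{ab}=\frac1{k_{ab}\,\gamma_{ab}(0)^+}.$$
The next definition is stability in the sense of Gale and Shapley (1962), with a margin.

**Definition 1.** Let $\mathcal M$ be a set of disjoint pairs of units, each with clock at most $T$. Let $\tau_a$ be the clock of the pair containing $a$, or $T$ if there is none. We call $\mathcal M$ *$(T,\Delta)$-stable* if
$$\tau_{au}\ge\min(\tau_a,\tau_u)+\Delta\qquad\text{for all }\{a,u\}\notin\mathcal M.$$

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $P\ge n$, $d\ge P^{C_1}$ and $\sqrt d/P\le\Delta\le T\le P\sqrt d$, and let the student speeds lie in $[\frac12,2]$. Suppose that at time zero $v_a^\top w_a=0$ for every $a$, and any two of the $2n$ vectors have inner product at most $1/\Delta$ in absolute value. If $\mathcal M$ is $(T,\Delta)$-stable, then the following hold for $t\in[0,T]$.*

1. *(Matched units) Let $\{a,b\}\in\mathcal M$. If $t\le\tau_{ab}-\Delta/4$, then $|\alpha_{ab}|,|\gamma_{ab}|\le5/\Delta$. If $t\ge\tau_{ab}+\Delta/4$, then $|v_a-v_b|,|w_a+w_b|\le d^{-0.9}$.*
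2. *(Other inner products) Apart from $\alpha_{ab},\gamma_{ab}$ with $\{a,b\}\in\mathcal M$, all inner products of distinct vectors are at most $2d^{-0.47}$ in absolute value.*
3. *(Unmatched students) A vector of an unmatched student has inner product at most $5/\Delta$ in absolute value with every other vector of an unmatched student or a teacher.*

**One continuity argument.** We assign fixed, mutually orthogonal subspaces to the matched pairs and the unmatched units. The only quantity assumed small is the distance from these subspaces. While it is small, each pair behaves almost as an isolated system. The pair waits for its clock, converges quickly, and then exerts almost no force. The total force received from outside is then too small to violate the assumption. Appendix A gives the proof.

**Gaps at initialization.** Under the orthogonal initialization, every clock between two students is infinite. Appendix B shows that greedy matching then covers all teachers and is stable, which yields Theorem 1.

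## 5 FAILURE UNDER INDEPENDENT INITIALIZATION

Under the independent initialization, the leading equations are
$$\frac{d}{dt}\,w_i^\top w_j^\star\approx\tfrac92\,(w_i^\top w_j^\star)^2,\qquad \frac{d}{dt}\,w_i^\top w_{i'}\approx-9\,(w_i^\top w_{i'})^2 .$$
Both inner products start at scale $d^{-1/2}$. Negatively correlated students therefore compete with the teachers for partners.

**Theorem 3.** *Use the independent initialization. Fix $m\ge2$, $m^\star\ge1$ and $A>0$, and let $d\to\infty$.*

- *(Unused pairs cancel) Let $\mathcal E$ be the event that, for some $t\le A\sqrt d$ and some injection $\mathcal I$, we have $w_{\mathcal I(j)}^\top w_j^\star\ge0.9$ for all $j$ and $|w_i^\top w_{i'}|\le0.9$ for all distinct unused $i,i'$. Then*
$$\limsup_{d\to\infty}\Pr(\mathcal E)\le\frac{2m^\star}{2m^\star+m-1}.$$
- *(Few teachers are learned) Let $N$ count the teachers $j$ such that $|w_i(t)^\top w_j^\star|\ge0.1$ for some student $i$ and some $t\le A\sqrt d$. Then*
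$$\limsup_{d\to\infty}\mathbb EN\le C(m^\star)^{1/3}.$$

The proof is in Appendix C. For $\delta=1/14$, the theorem of LK would give $\Pr(\mathcal E)\ge1/2$ for a suitable $A$ and all large $d$. The first bound contradicts this at every width $m>2m^\star+1$, whatever the hidden constants. The second bound shows that dropping the claim about unused pairs does not rescue the statement.

**The missing term.** The error occurs in the proof of Lemma 7 of LK (Appendix A.4), in the estimate of $\nabla_{\mathbf w_i}\mathcal L^\top\bar{\mathbf w}_j$. In their notation, $\sum_r\lambda_{i,r,5}I^{(2)}_{r,j}$ is replaced by its $r=i$ term plus a cubic error. But $I^{(2)}_{j,j}=1$, so the $r=j$ term equals $\lambda_{i,j,5}\approx\frac12(I^{(2)}_{i,j})^2$, which is quadratic. Their simulation at $d=1000$ does not conflict with Theorem 3, which concerns the limit $d\to\infty$.

## 6 CONCLUSION

On the time scale $\sqrt d$, the flow carries out a matching in which a student may pair with a teacher or with another student. Pairings of the second kind invalidate the theorem of LK. Orthogonalizing the initial experts removes them and restores its conclusions. We have not re-examined the pruning and fine-tuning theorems of LK. Two questions remain.

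**Longer training.** Theorem 3 says nothing about times much larger than $\sqrt d$. A cancelled pair of students may drift toward a teacher and split, so recovery could still occur later.

**Online SGD.** A stochastic version of Theorem 2 would give a sample complexity for the orthogonal initialization.

# Supplementary Materials

## A Proof of Theorem 2

### A.1 Proof Outline

**Scales.** The symbol $\tilde O(\cdot)$ hides a factor $P^C$. We choose $C_1$ last, so that every such factor is at most $d^{0.001}$. Put
$$\varepsilon=d^{-0.47},\qquad\omega=d^{-0.4},\qquad\eta=d^{-0.53}.$$
We will repeatedly use
$$\varepsilon^2T=\tilde O(d^{-0.44}),\quad \varepsilon^2/\omega=d^{-0.54},\quad \omega^3T=\tilde O(d^{-0.7}),\quad \eta T^2=\tilde O(d^{0.47}).$$

**Blocks.** A *block* is a pair in $\mathcal M$ or a single unmatched unit. Apply Gram–Schmidt to the $2n$ initial vectors, taking the teachers first. This fixes the teacher vectors and moves each other vector by $\tilde O(d^{-1/2})$. For a block $B$, let $V_B$ be the span of the outputs coming from its routers, and $W_B$ the span of those coming from its experts. These subspaces are mutually orthogonal. Define
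$$z_B=\sum_{a\in B}\big(\operatorname{dist}(v_a,V_B)+\operatorname{dist}(w_a,W_B)\big),$$
so that $z_B(0)=\tilde O(d^{-1/2})$.

**Continuity hypothesis.** Let $t_*\le T$ be the largest time such that $z_B\le\varepsilon$ on $[0,t_*]$ for every block. Until we show that $t_*=T$, all statements about the trajectory are restricted to $[0,t_*]$.

For unit vectors $y,y'$ and orthogonal subspaces $V,W$, we have $|y^\top y'|\le\operatorname{dist}(y,V)+\operatorname{dist}(y',W)$. Thus part 2 of the theorem holds on $[0,t_*]$. Also, any router and expert in the same block $B$ satisfy $|v^\top w|\le z_B$.

**Dormant units.** For a pair $B=\{a,b\}\in\mathcal M$, write $\gamma_B=\gamma_{ab}$ and $\alpha_B=\alpha_{ab}$, and define the *mismatch*
$$\rho_B=|(v_a-v_b,\ w_a+w_b)|.$$
For a single unit set $\gamma_B=0$. Let $t_B$ be the first time at which $\gamma_B=\omega$, or $\infty$ if there is none. A block and its units are *dormant* while $t\le t_B$.

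### A.2 The Gradient Flow Dynamics

Let $g(\alpha)=\mathbb E[\pi(Z)\pi(Z')]$, where $Z,Z'$ are standard Gaussians with correlation $\alpha$. Let $s_a=v_a^\top w_a$.

**Lemma 1.** *The function $g$ is smooth on $[-1,1]$, with $g(0)=\frac14$ and $g,g'\ge c$. For distinct units $a,b$, write $\alpha=\alpha_{ab}$ and $\gamma=\gamma_{ab}$. Let $\kappa$ be the largest of the four numbers $|v^\top w|$ with $v\in\{v_a,v_b\}$ and $w\in\{w_a,w_b\}$. Then*
$$\begin{aligned}
\nabla_{w_a}\langle h_a,h_b\rangle&=18\gamma^2g(\alpha)\,(w_b+\gamma w_a)+O(\gamma^2\kappa+\kappa^3),\\
\nabla_{v_a}\langle h_a,h_b\rangle&=-6\gamma^3g'(\alpha)\,(v_b-\alpha v_a)+O(\gamma^2\kappa+\kappa^3).
\end{aligned}$$
*Moreover, for an absolute constant $q>0$,*
$$\nabla_{w_a}\tfrac12\|h_a\|^2=q\,s_a(v_a-s_aw_a)+O(|s_a|^3),$$
*and the same formula holds with $v_a$ and $w_a$ exchanged.*

*Proof.* Price's theorem (1958) states that
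$$\frac d{d\alpha}\mathbb E[\psi_1(Z)\psi_2(Z')]=\mathbb E[\psi_1'(Z)\psi_2'(Z')]$$
for smooth $\psi_1,\psi_2$ with bounded derivatives. Since $\pi,\pi'>0$ and $\mathbb E\pi(Z)=\frac12$, the claims about $g$ follow by compactness.

Let $\Psi(x)=\pi(v_a^\top x)\pi(v_b^\top x)$ and $p=\xi w_a+\zeta w_b$ for real $\xi,\zeta$. Shifting the Gaussian by $p$ gives
$$\mathbb E\big[\Psi(x)\,e^{p^\top x-(\xi^2+\zeta^2)/2}\big]=e^{-\gamma\xi\zeta}\,\mathbb E\Psi(x+p).$$
Apply $\partial_\xi^3\partial_\zeta^3$ at the origin. With $\mathcal D=(w_a^\top\nabla_x)(w_b^\top\nabla_x)$, the result is
$$\langle h_a,h_b\rangle=-6\gamma^3g(\alpha)+18\gamma^2\,\mathbb E\mathcal D\Psi-9\gamma\,\mathbb E\mathcal D^2\Psi+\mathbb E\mathcal D^3\Psi. \tag{2}$$
By the product rule, $\mathbb E\mathcal D^r\Psi$ is a homogeneous polynomial of degree $2r$ in the four numbers $v^\top w$. Its coefficients are smooth functions of $\alpha$. The last three terms of (2) therefore have gradient $O(\gamma^2\kappa+|\gamma|\kappa^2+\kappa^3)=O(\gamma^2\kappa+\kappa^3)$. Differentiating the first term on the sphere gives the two main terms.

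Formula (2) also holds for $b=a$, where $\gamma=-1$ and $\alpha=1$. It shows that $\frac12\|h_a\|^2$ is an even polynomial in $s_a$ with quadratic term $\frac q2s_a^2$, where $q=18\,\mathbb E[(\pi^2)''(Z)]$. Using Gaussian integration by parts and $\pi(z)=\frac12+\frac12\tanh\frac z2$,
$$q=18\,\mathbb E[(Z^2-1)\pi(Z)^2]=\tfrac92\operatorname{Cov}\big(Z^2,\tanh^2\tfrac Z2\big).$$
This is positive because both arguments increase strictly with $|Z|$. ∎

**Lemma 2.** *Extend $h$ to nonzero $v,w$ by normalizing them, and regard it as a map into $L^2$. Its first two derivatives are bounded by $C$ when $|v|,|w|\ge\frac12$. At unit vectors, its derivative $J$ satisfies $\|J\xi\|\ge c|\xi|$ for every tangent vector $\xi$.*

*Proof.* A directional derivative of order at most two, along unit directions, is bounded by a fixed polynomial in at most six Gaussians of bounded variance. This gives the upper bounds.

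For a tangent vector $\xi=(\xi_1,\xi_2)$,
$$(J\xi)(x)=\pi'(v^\top x)\sigma(w^\top x)\,\xi_1^\top x+\pi(v^\top x)\sigma'(w^\top x)\,\xi_2^\top x.$$
Suppose this vanishes identically. Restricting to $w^\top x=0$ shows that $\xi_2$ is parallel to $w$. Hence $\xi_2=0$, and then $\xi_1=0$. By rotation invariance we may take $v,w,\xi_1,\xi_2\in\mathbb R^4$, so compactness gives a constant independent of $d$. ∎

For $a\in B$ define
$$\mathcal L_B=\tfrac12\Big\|\sum_{b\in B}h_b\Big\|^2,\qquad F_a=\tfrac92\sum_{u\notin B}\gamma_{au}^2w_u=\tilde O(\varepsilon^2).$$
Applying Lemma 1 to the units outside $B$ turns (1) into
$$\dot v_a=-\nu_a\nabla_{v_a}\mathcal L_B+\tilde O(\varepsilon^3),\qquad \dot w_a=-\mu_a(\nabla_{w_a}\mathcal L_B+F_a)+\tilde O(\varepsilon^3). \tag{3}$$

We record two consequences of (3) and Lemma 1. First,
$$\dot s_a=-q(\mu_a+\nu_a)s_a+O(\gamma_B^2z_B)+\tilde O(\varepsilon^3).$$
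A teacher has $s_a\equiv0$. A student has $s_a(0)=0$ and $\mu_a+\nu_a\ge1$. Variation of constants therefore gives
$$\int_0^t|s_a|\le C\int_0^t\gamma_B^2z_B+\tilde O(\varepsilon^3T). \tag{4}$$
Second, for a pair $B=\{a,b\}$, dropping the subscript $B$,
$$\begin{aligned}
\dot\gamma&=18(\mu_a+\mu_b)\,\gamma^2(1-\gamma^2)\,g(\alpha)+O(\gamma^2\varepsilon)+\tilde O(\varepsilon^2),\\
\dot\alpha&=6(\nu_a+\nu_b)\,\gamma^3(1-\alpha^2)\,g'(\alpha)+O(\gamma^2\varepsilon)+\tilde O(\varepsilon^2).
\end{aligned} \tag{5}$$
Every pair in $\mathcal M$ has a finite clock and so contains a student. Hence both sums of speeds lie in $[\frac12,4]$.

### A.3 The Dynamics of One Block

**Lemma 3.** *There is an absolute constant $C_2$ such that the following hold.*

*(a) A dormant pair has $|\gamma_B|,|\alpha_B|\le\omega$.*

*(b) A pair has $\rho_B=\tilde O(\varepsilon^2)$ for $t\ge t_B+C_2/\omega$.*

*(c) Every block satisfies*
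$$z_B(t)\le C\sum_{a\in B}\int_0^{\min(t,t_B)}|F_a|+\tilde O(d^{-1/2}).$$

*Proof.* **Phase 1: growth.** Let $t_1$ be the first time at which $\gamma=\frac12$, or $\infty$ if there is none. For a pair with $|\gamma|\le\frac12$, (5) gives
$$\dot\gamma\ge c\gamma^2-\tilde O(\varepsilon^2). \tag{6}$$
The right side is positive at $\gamma=-\omega$, so $\gamma$ stays above $-\omega$. During dormancy $|\dot\alpha|=\tilde O(\varepsilon^2)$, whence $|\alpha|\le1/\Delta+\tilde O(\varepsilon^2T)\le\omega$. This proves (a).

On $[t_B,t_1]$ we have $\dot\gamma\ge c\gamma^2$ and $\dot\alpha\ge-C\varepsilon$. This interval therefore has length at most $C/\omega$, and $\alpha(t_1)\ge-\frac14$. Integrating (6) also gives $\int_0^t\gamma^2\le C$ for $t\le t_1$.

Now take any block, and project (3) onto $V_B^\perp$ and $W_B^\perp$. By Lemma 1, the partner contributes $O(\gamma^2z_B+\varepsilon^3)$ and the self-interaction contributes $O(|s_a|)$. Using (4),
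$$z_B(t)\le C\int_0^t\gamma^2z_B+C\sum_{a\in B}\int_0^t|F_a|+\tilde O(d^{-1/2}).$$
The integral of $|F_a|$ over $[t_B,t_1]$ is $\tilde O(\varepsilon^2/\omega)$. Grönwall's inequality proves (c) up to time $t_1$. This finishes the proof for a single unit.

**Phase 2: convergence.** At time $t_1$, project the routers of the pair onto $V_B$ and its experts onto $W_B$, and normalize. This moves them by $O(z_B(t_1))$ and leaves a teacher unchanged. From the new point run a *reference trajectory*: the flow of $\mathcal L_B$ alone, with the same speeds.

When the routers lie in $V_B$ and the experts in $W_B$, we have $\kappa=s_a=s_b=0$ and the formulas of Lemma 1 are exact. The reference therefore stays in these subspaces and obeys (5) with no error terms. It starts with $\gamma\ge\frac14$ and $\alpha\ge-\frac12$. Both quantities increase, and since $g,g'\ge c$, both $1-\gamma$ and $1-\alpha$ decay exponentially. Its mismatch satisfies
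$$\rho_{\rm ref}(t)\le Ce^{-c(t-t_1)}.$$

Let $D$ be the distance between the true and reference trajectories, with each student vector's squared distance divided by its speed. Write $R=h_a+h_b$. By Lemma 2,
$$\nabla^2\mathcal L_B[\xi,\xi]=\|R'\xi\|^2+\langle R,R''[\xi,\xi]\rangle\ge-C\|R\|\,|\xi|^2.$$
While $D\le\omega$, we have $\|R\|\le C(\rho_{\rm ref}+\omega)$ on the segment joining the two trajectories. Subtracting their equations of motion gives
$$\dot D\le C(\rho_{\rm ref}+\omega)D+\tilde O(\varepsilon^2).$$
Put $t_2=t_1+2/\omega$. The coefficient of $D$ has integral at most $C$ on $[t_1,t_2]$, so on that interval
$$D\le Cz_B(t_1)+\tilde O(\varepsilon^2/\omega)\le C\varepsilon.$$
In particular the restriction $D\le\omega$ is never violated. Since $z_B\le CD$, this extends (c) to $t_2$. It also gives $\rho\le C\varepsilon$ at time $t_1+1/\omega$.

**Phase 3: the pair stays in place.** Put $\theta=(v_a,w_a)$, $\theta'=(v_b,-w_b)$ and $\xi=\theta-\theta'$. Then $\rho=|\xi|$ and $\mathcal L_B=\frac12\|h(\theta)-h(\theta')\|^2$. Let $J$ be the derivative of $h$ at $\theta$. While $\rho\le\omega$, Lemma 2 gives
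$$\nabla_\theta\mathcal L_B=J^*J\xi+O(\rho^2),\qquad\nabla_{\theta'}\mathcal L_B=-J^*J\xi+O(\rho^2).$$
The normal component of $\xi$ is $O(\rho^2)$, so the same lemma gives $\|J\xi\|\ge c\rho$. Also $F_a-F_b=\tilde O(\varepsilon\rho)$, because $|\gamma_{au}+\gamma_{bu}|\le\rho$ for $u\notin B$.

Let $M=\operatorname{diag}(\nu_aI,\mu_aI)$, $M'=\operatorname{diag}(\nu_bI,\mu_bI)$ and $G=J^*J\xi+(0,F_a)$. Equation (3) becomes
$$\dot\theta=-MG+\tilde O(\rho^2+\varepsilon\rho+\varepsilon^3),\qquad \dot\theta'=M'G+\tilde O(\rho^2+\varepsilon\rho+\varepsilon^3). \tag{7}$$

First subtract the two equations. The norm $Q=(\xi^\top(M+M')^{-1}\xi)^{1/2}$ is comparable to $\rho$, and
$$Q\dot Q=-\|J\xi\|^2+\tilde O(\varepsilon^2\rho+\varepsilon\rho^2+\rho^3).$$
Thus $\dot Q\le-cQ+\tilde O(\varepsilon^2)$ while $\rho\le\omega$. Starting at $t_1+1/\omega$, it follows that $\rho$ stays below $C\varepsilon$, and that $\rho=\tilde O(\varepsilon^2)$ for $t\ge t_2$. This proves (b).

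Next consider the center $(M+M')^{-1}(M'\theta+M\theta')$, which is within $\rho$ of both $\theta$ and $\theta'$. The term $G$ cancels from its derivative, so by (7) its velocity after $t_2$ is $\tilde O(\varepsilon^3)$. After $t_2$, each vector of the pair therefore stays within $\tilde O(\varepsilon^2+\varepsilon^3T)\le d^{-1/2}$ of its position at $t_2$. This completes (c). ∎

### A.4 The Dynamics of the Dormant Units

Call a term *negligible* if the time integral of its norm is $\tilde O(d^{-0.54})$. This is the case for any term of size $\tilde O(\omega^3)$.

Let $a$ be dormant, and let $B'=\{b,b'\}$ be a pair that is no longer dormant. The contribution of $B'$ to $F_a$ is $\frac92$ times
$$\gamma_{ab}^2(w_b+w_{b'})+(\gamma_{ab'}^2-\gamma_{ab}^2)\,w_{b'}.$$
This is $O(\varepsilon^2)$ for a period of length $C_2/\omega$. Afterwards it is $O(\varepsilon\rho_{B'})=\tilde O(\varepsilon^3)$, by Lemma 3(b). Hence it is negligible.

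The self-interaction of $a$ is negligible by (4). If $a$ has a partner $u$, Lemmas 1 and 3(a) give $\nabla_{w_a}\langle h_a,h_u\rangle=\frac92\gamma_{au}^2w_u+O(\omega^3)$ and $\nabla_{v_a}\langle h_a,h_u\rangle=O(\omega^3)$. So, up to negligible terms, a dormant unit obeys
$$\dot v_a=0,\qquad \dot w_a=-\tfrac92\mu_a\sum_{u\ne a,\ u\text{ dormant}}\gamma_{au}^2w_u. \tag{8}$$

Each $w_u$ in this sum has inner product at most $\omega$ in absolute value with every vector other than itself. Consider two distinct vectors, each belonging to a dormant unit or a teacher. By (8), *the derivative of their inner product is negligible, unless they are the experts of two dormant units $a,u$*. In that remaining case,
$$|\gamma_{au}(t)-y(t)|\le\eta,\qquad\text{where } y(t)=\gamma_{au}(0)+k_{au}\int_0^t\gamma_{au}^2. \tag{9}$$

**Lemma 4.** *(a) If $a$ is dormant at time $t$, then $t\le\tau_a+d^{0.48}$.*

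*(b) If $a$ and $u$ are dormant at a time $t\le\tau_{au}-\Delta/4$, then $|\gamma_{au}(t)|\le4/\Delta$.*

*Proof.* Part (a) is trivial for an unmatched unit, and part (b) for two teachers. In the other cases write $k=k_{au}\in[\frac94,18]$ and $\tau=\tau_{au}$, where in (a) we take $u$ to be the partner of $a$.

(a) Here $\tau\le T$, so $y_-=y-\eta$ starts at $1/(k\tau)-\eta>0$. By (9), $\dot y_-\ge ky_-^2$. Since $y_-$ is finite up to time $t$,
$$t\le\frac1{ky_-(0)}=\frac\tau{1-k\eta\tau}\le\tau+d^{0.48}.$$

(b) By (9), $\bar y=y^++\eta$ satisfies $\gamma_{au}\le\bar y$ and, almost everywhere, $\dot{\bar y}\le k\bar y^2$. With $\tau'=\min(\tau,2T)$ we have $\tau'-t\ge\Delta/4$, so
$$\frac1{k\bar y(t)}\ge\frac1{1/\tau'+k\eta}-t\ge\tau'-k\eta\tau'^2-t\ge\frac\Delta8.$$
Hence $\gamma_{au}\le4/\Delta$. In the other direction, $\gamma_{au}\ge\gamma_{au}(0)-\eta\ge-2/\Delta$. ∎

### A.5 Completing the Proof of Theorem 2

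Let $a,u$ belong to different blocks and be dormant at time $t$. By Lemma 4(a) and stability,
$$t\le\min(\tau_a,\tau_u)+d^{0.48}\le\tau_{au}-\Delta/4.$$
Lemma 4(b) then gives $|\gamma_{au}|\le4/\Delta$. The rest of $F_a$ is negligible, so for $a\in B$,
$$\int_0^{\min(t_*,t_B)}|F_a|\le CnT/\Delta^2+\eta=\tilde O(d^{-1/2}).$$
By Lemma 3(c), $z_B=\tilde O(d^{-1/2})<\varepsilon$ on $[0,t_*]$. Continuity forces $t_*=T$, which proves part 2.

For part 1, let $B=\{a,b\}\in\mathcal M$. Since $4/\Delta<\omega$, Lemma 4(b) shows that $t_B>\tau_{ab}-\Delta/4$, and that $|\gamma_{ab}|\le4/\Delta$ for $t\le\tau_{ab}-\Delta/4$. During that period $|\alpha_{ab}|\le1/\Delta+\eta$, by (8). If instead $t\ge\tau_{ab}+\Delta/4$, then $t\ge t_B+C_2/\omega$ by Lemma 4(a). Lemma 3(b) gives $\rho_B\le d^{-0.9}$.

For part 3, note that unmatched students are always dormant. Each inner product in question starts at most $1/\Delta$ in absolute value. If it involves two experts, it stays at most $4/\Delta$ while both units are dormant, by the first paragraph. In all other cases, and at all later times, its derivative is negligible. It is therefore at most $4/\Delta+\eta\le5/\Delta$. ∎

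## B Proof of Theorem 1

We apply Theorem 2 with $P=m^2/(c_0\delta)$ and $T=\sqrt d$. We choose $c_0$ small and then $C_0$ large.

**Initial inner products.** Let $L^2=C\log(m/\delta)$. Consider the Gram matrix of the $2m$ Gaussian draws and the $2m^\star$ teacher vectors. By the Gaussian tail bound and Bernstein's inequality, it is entrywise within $L/\sqrt d$ of the identity with probability at least $1-\delta/4$.

On this event, the initialization subtracts from each draw a combination of the $\hat{\mathbf w}_i$ with coefficients $\tilde O(d^{-1/2})$. The speeds are thus $1+\tilde O(d^{-1/2})$. The inner products $w_i^\top w_{i'}$ and $v_i^\top w_i$ become zero, and every other off-diagonal entry changes by $\tilde O(1/d)$. All of them are at most $2L/\sqrt d\le1/\Delta$ in absolute value.

Only *edges* $e=(i,j)$, joining a student to a teacher, can have finite clocks. The variables $Z_e=\sqrt d\,\hat{\mathbf w}_i^\top w_j^\star$ are independent standard Gaussians, and $\sqrt d/\tau_e=\frac92Z_e^++\tilde O(d^{-1/2})$. With $Y_e=1/Z_e^+$, this gives
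$$\min(\tau_e,2\sqrt d)=\sqrt d\,\min(\tfrac29Y_e,2)+\tilde O(1). \tag{10}$$

**Greedy matching.** Scan the edges with finite $Y_e$ in increasing order, and accept an edge if both endpoints are still free. Let $\mathcal M$ be the result, and put $\lambda=5c_0\delta/m^2$.

Let $H_e$ be the first value at which an endpoint of $e$ is matched when the scan is run without $e$, or $\infty$ if this never happens. It is independent of $Y_e$. The two scans agree below $Y_e$, so $e$ is accepted exactly when $Y_e<H_e$. If $e$ is not accepted, they agree throughout. On $(0,\infty)$ the density of $Y_e$ is $p(y)=y^{-2}\phi(1/y)\le1$.

We exclude three further events, each of probability at most $\delta/4$.

1. *Some teacher is not matched at a value at most 1.* A teacher with $m^\star$ edges satisfying $Z_e\ge1$ is matched by then, since the other teachers take fewer than $m^\star$ students. We have $\Pr(Z_e\ge1)>0.15$ and $m^\star\le0.1m$. Hoeffding's inequality bounds the probability by $m^\star e^{-m/200}\le\delta/4$.

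2. *Some rejected edge has $Y_e<H_e+\lambda$.* Since $p\le1$ and $H_e$ is independent of $Y_e$, the probability is at most $mm^\star\lambda\le\delta/4$.

3. *All $Z_e\le L$, and two accepted values are within $\lambda$ of each other.* For $0\le z\le L$,
$$\Pr(Z_e\ge z)\ge L^{-1}\phi(z+1/L)\ge\phi(z)/(5L).$$
Hence $p(y)\le5L^3\Pr(Y_e\le y)$ for $y\ge1/L$. Let $e$ be the later of the two edges. Then $1/L\le Y_e<H_e$, and $Y_e$ lies in a union of at most $m^\star$ intervals of length $\lambda$ determined by the other edges. Conditioning on those edges, this has probability at most $5L^3m^\star\lambda\Pr(e\in\mathcal M)$. The sum over $e$ is at most $5L^3(m^\star)^2\lambda$. Finally,
$$\log(m/\delta)=\log(m/m^\star)+\log(m^\star/\delta)\le2m/m^\star,$$
so $L^3(m^\star)^2\le Cm^2$ and the sum is at most $\delta/4$.

**Conclusion.** We have $\frac29\lambda\sqrt d=\frac{10}9\Delta$. Outside the excluded events, (10) therefore shows that $\mathcal M$ is $(T,\Delta)$-stable and covers every teacher. Its clocks are at most $\frac29\sqrt d+\tilde O(1)$ and differ pairwise by at least $\Delta$.

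Label the teachers in the order of these clocks. Let $\mathcal I(\ell)$ be the partner of teacher $\ell$, and let $T_\ell$ be their clock plus $\Delta/4$. Then $T^\star\le\sqrt d/4$. Part 1 of Theorem 2 gives the first two claims of Theorem 1. After $T^\star$, each matched student vector is within $d^{-0.9}$ of the corresponding $v_\ell^\star$ or $w_\ell^\star$. Part 3 then gives the last claim. ∎

## C Proof of Theorem 3

**Reduction to a random matching.** Take $P=\log d$, $T=A\sqrt d$ and $\Delta=\sqrt d/\log d$. An *edge* is now any pair of units that contains a student.

As $d\to\infty$, the student speeds tend to 1 in probability, and $(\sqrt d\,\gamma_e(0))_e$ converges in law to independent standard Gaussians $(Z_e)_e$. To see this, take the teacher experts to be coordinate vectors. The student–teacher variables come from those coordinates. The student–student variables are, up to $o(1)$ in probability, normalized sums of uncorrelated products over the other coordinates. The multivariate central limit theorem applies.

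Thus $(\sqrt d/\tau_e)_e$ converges in law to $(\frac92X_e^+)_e$, where
$$X_e=\begin{cases}Z_e&\text{for a student and a teacher},\\ 2Z_e&\text{for two students}.\end{cases}$$
Almost surely the $X_e$ are distinct, and none equals $2/(9A)$. So with probability tending to one, the clocks below $2T$ differ from each other and from $T$ by at least $\Delta$.

Run greedy matching on the clocks at most $T$. The result $\mathcal M$ is then stable, because an edge outside it either meets an earlier accepted edge or has clock above $T$. The other hypotheses of Theorem 2 also hold with probability tending to one. By the continuous mapping theorem, $\mathcal M$ and its order converge in law to those of the greedy scan of the weights $X_e>2/(9A)$, taken in decreasing order.

**Part 1.** Suppose that $\mathcal E$ occurs at time $t$. By parts 1 and 2 of Theorem 2, $\mathcal M$ contains a student–teacher edge with clock less than $t+\Delta/4$.

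Suppose the first accepted edge joined two students $i,i'$. Its clock would be earlier by at least $\Delta$, so part 1 would give $w_i^\top w_{i'}<-0.9$ at time $t$. By part 2, both students would be unused. This contradicts $\mathcal E$.

Hence the first accepted edge contains a teacher. In the limit, this requires the largest $Z_e$ to lie on a student–teacher edge. By symmetry, that has probability
$$\frac{mm^\star}{mm^\star+\binom m2}=\frac{2m^\star}{2m^\star+m-1}.$$

**Part 2.** By part 2 of Theorem 2, with probability tending to one $N$ is at most the number of teachers covered by $\mathcal M$. Since $N\le m^\star$ always, it suffices to bound the expected number of teachers matched in the limiting scan, continued down to level zero.

Lower the level $\beta$ from $\infty$ to $0$, revealing each edge when $\beta=X_e$. Let $S$ be the number of free students and $y=\mathbb ES$. An edge between two free units has not yet been revealed.

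In the time variable $r=-\log\Phi(\beta/2)$, the student–student edges appear at independent exponential times of rate one. So $S$ drops by two at rate $\binom S2$, and its other jumps are also downward. By Jensen's inequality,
$$\frac{dy}{dr}\le-\mathbb E[S(S-1)]\le-y(y-1),$$
which gives $y\le1+1/r$. For $\beta\ge0$ we have
$$r\ge1-\Phi(\beta/2)\ge\phi(\beta/2+1)\ge ce^{-\beta^2/6}.$$
Therefore $y\le Ce^{\beta^2/6}$, uniformly in $m$.

An unrevealed student–teacher edge appears at rate $\phi(\beta)/\Phi(\beta)\le2\phi(\beta)$ per unit of level. Fix $\beta_0\ge0$. The expected number of teachers matched above $\beta_0$ is at most
$$m^\star\int_{\beta_0}^\infty Ce^{\beta^2/6}\,2\phi(\beta)\,d\beta\le Cm^\star e^{-\beta_0^2/3}.$$
The number matched below $\beta_0$ is at most the number of students still free at $\beta_0$, whose mean is at most $Ce^{\beta_0^2/6}$. Choosing $\beta_0^2=2\log m^\star$ bounds both terms by $C(m^\star)^{1/3}$. ∎
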